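# On the Price of Choosing a Jointree Before Knowing the Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal treewidth bounds the cost of inference in a structural causal model using a jointree that is built before the causal mechanisms are known. We study how far this bound can be improved when variables have a fixed number of values, such as two. For graphs of bounded in-degree, we show that causal jointrees with unrestricted replication have optimal width, up to a constant factor, among all schemes that pass tables along one tree fixed in advance. Our main result is that fixing the tree in advance has an unbounded price, even in the worst case over mechanisms. We construct graphs of causal treewidth $w$ on which every tree needs tables of size $2^{\Omega(w)}$ for some binary mechanisms, yet inference takes $2^{O(w/(\log\log w)^{1/7})}$ time for all binary mechanisms. It suffices to pick one of $O(\log w)$ ordinary jointrees after seeing the mechanisms and to skip zero entries. If binary mechanisms are assumed to be monotone, the gap can be exponential. On triangular grids with $n$ nodes, every fixed tree needs tables of size $2^{\Omega(\sqrt n)}$ in the worst case, while a different algorithm runs in polynomial time.

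## 1 INTRODUCTION

The cost of exact inference in a Bayesian network is usually bounded through its graph. A jointree built from the graph alone answers queries in time exponential in treewidth, whatever the parameters turn out to be [Darwiche, 2009]. Choosing the tree before the parameters is convenient for learning, since one tree serves every parameterization that is tried.

Darwiche [2020] found that one can keep this order and still profit from determinism. If a variable is a function of its parents, then its mechanism can be replicated and the jointree can be thinned, with no need to know the function. The resulting measure was named *causal treewidth* [Darwiche, 2021] and was formalized by Chen and Darwiche [2022]. They proved that their thinnings cannot be improved using the identity that justifies thinning, and that a *complete* replication has the least width. Both results compare the method with variants of itself. They leave open whether other identities could do better, and whether anything is lost by not looking at the mechanisms.

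Particular mechanisms can certainly make inference easy; see, e.g., [Chavira and Darwiche, 2005]. We are concerned with the worst case. Can a graph be hard for every tree, although each choice of mechanisms is much easier for some tree?

The closest earlier results point towards a negative answer. Adler [2008] exploited functional dependencies in databases through *closure tree-width*, which charges a cluster only for a set of variables that determines it. Fan et al. [2024] and Berkholz and Vinall-Smeeth [2026] proved that width measures give tight bounds on certain circuits for database queries, the former in the presence of constraints that include functional dependencies. Riis and Gadouleau [2010] showed that one choice of functions can asymptotically saturate the minimum cuts of all receivers in a network. However, these tightness results fix the structure and let the number of values grow. Causal models often have the opposite form: a large graph over binary variables.

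We show that the answer is positive in this setting. For every fixed domain size, we construct graphs on which inference takes $\exp(o(w))$ time for all mechanisms, although their treewidth, causal treewidth and closure tree-width are all $\Theta(w)$. No scheme that passes tables along a single, predetermined tree can match this bound, however it compresses the tables. The gain in the exponent grows slowly and the graphs are very large, so this is a result about the limits of structural measures. Under a monotonicity assumption, we obtain an exponential gain on a simple grid.

We begin by formalizing the two orders in which a tree and mechanisms can be chosen. We next bound what can be achieved when the tree comes first. We then introduce a device called a funnel, use it to separate the two orders, and close with monotone mechanisms. All proofs are deferred to the appendix.

## 2 MOTIVATION AND PRELIMINARIES

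A *causal graph* $G$ is a DAG with at least one edge, whose internal (non-root) nodes are functional and whose roots $\mathbf U$ are not. It has $n$ nodes, each with at most $\Delta$ parents. Every variable takes values in $\{0,\dots,d-1\}$, where $d\ge2$. A *parameterization* $\theta$ gives each root a distribution and each internal node a *mechanism*, which is a function of its parents. We write $f_X$ for the factor of $X$, which mentions the *family* of $X$, that is, $X$ and its parents.

*Evidence* $\mathbf e$ gives a weight $\lambda_X(x)\ge0$ to each value of each variable, and $\Pr(\mathbf e)$ is the expected product of these weights. *Inference* means computing $\Pr(\mathbf e)$ and the corresponding marginals over all families. Arithmetic operations have unit cost and logarithms are to base 2 unless indicated.

A *replication* contains one factor for each root and one or more copies of each mechanism. A jointree distributes these factors among the leaves of a tree, which are said to *host* them. When edges are labeled by sets of variables, two nodes are *$X$-connected* if $X$ labels every edge between them. We use the characterization in [Chen and Darwiche, 2022, Theorem 9] as our definition.

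**Definition 1.** A *causal jointree* is a jointree for a replication, with edge labels (separators) that satisfy the following.

- (a) A root of $G$ labels exactly those edges that have a leaf mentioning it on each side.
- (b) A leaf that mentions a functional variable $X$ is $X$-connected to exactly one host of $f_X$.
- (c) No functional variable labels exactly one edge at a non-leaf node.

The *cluster* of a leaf is the set of variables it mentions. The cluster of any other node is the union of its separators. The *width* is the largest cluster size minus one.

Let $w^*(G)$ be the least width of a causal jointree, with no limit on replication. This is the width of the complete replication [Chen and Darwiche, 2022, Theorem 15]. Causal treewidth allows only replications of polynomial size, so it lies between $w^*(G)$ and treewidth. All three agree up to constant factors in our examples.

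To reason about possible improvements, we need a measure that does not depend on how messages are derived. We use matrix rank along a tree, as in rank-width and Schmidt-rank width [Oum and Seymour, 2006, Van den Nest et al., 2007].

**Definition 2.** A *layout* $T$ is a tree whose leaves are the variables of $G$ and whose other nodes have three neighbors. Each edge splits the variables into a *cut* $(\mathbf A,\mathbf B)$. The rank of this cut under $\theta$ is the rank of the matrix $\Pr(\mathbf a,\mathbf b)$, with rows indexed by $\mathbf a$ and columns by $\mathbf b$. We write $\mathrm{rank}(T,\theta)$ for the largest rank of a cut of $T$.

Suppose a scheme passes tables of size $N$ across a cut. By this we mean that, for all evidence,

$$\Pr(\mathbf e)=\sum_{s=1}^N\alpha_s(\mathbf e_{\mathbf A})\,\beta_s(\mathbf e_{\mathbf B}),$$

where $\mathbf e_{\mathbf A}$ and $\mathbf e_{\mathbf B}$ are the evidence on the two sides. Substituting complete instantiations shows that $N$ is at least the rank of the cut. The functions $\alpha_s,\beta_s$ may be negative and may depend on all of $\theta$. The bound therefore covers replication, thinning, removal of structural zeros and any change of basis. It does not cover messages stored in factored form, or tables whose rows are chosen after seeing the evidence.

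**Definition 3.** The widths of $G$ under *unknown* and *known* mechanisms are

$$\mathrm{unk}_d(G)=\min_T\max_\theta\,\log_d\mathrm{rank}(T,\theta),\qquad \mathrm{kn}_d(G)=\max_\theta\min_T\,\log_d\mathrm{rank}(T,\theta).$$

We always have $\mathrm{kn}_d\le\mathrm{unk}_d$. In a Bayesian network with no functional nodes, the analogous quantities are equal, because almost every parameterization maximizes the ranks of all cuts at once. Mechanisms form a finite set, so this argument does not apply to them.

## 3 CHOOSING THE TREE FIRST

The width under unknown mechanisms is governed by a graphical quantity.

**Definition 4.** A *crossing path* for cut $(\mathbf A,\mathbf B)$ is a directed path that starts at a root and meets both $\mathbf A$ and $\mathbf B$. We write $\mu(G)$ for the largest number such that every layout has a cut with that many node-disjoint crossing paths.

We say that variables $\mathbf Z$ *determine* $Y$ if every directed path from a root to $Y$ meets $\mathbf Z$, possibly at an endpoint.

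**Theorem 1.** *For every causal graph $G$ and every $d\ge2$,*

$$\mu(G)\ \le\ \mathrm{unk}_d(G)\ \le\ w^*(G)+1\ \le\ 6(\Delta+1)\,\mu(G).$$

*The first inequality holds even if each mechanism must copy one of its parents. Moreover, every causal or ordinary jointree has a cluster that cannot be determined by fewer than $\mu(G)$ variables.*

Hence, when $\Delta$ is bounded and the tree is fixed in advance, no new identity about mechanisms can improve on the width $w^*(G)$ by more than a constant factor. The last statement shows that $\mu(G)$ also bounds measures that charge a cluster for a determining set, as closure tree-width does.

Knowing the mechanisms does not defeat this lower bound when domains are very large. This is an application of the classical representation of disjoint paths by generic linear maps [Mason, 1972].

**Theorem 2.** *If $d$ is a prime larger than $n^22^n$, then $\mathrm{kn}_d(G)\ge\mu(G)$.*

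We turn next to what changes when $d$ is fixed.

## 4 FUNNELS

Consider two binary roots with four common children. Any two children can take four joint values, by copying one root each. But not all pairs can do so under the same mechanisms. Fix three instantiations of the roots. Each child has the same value on some two of them. There are four children and only three ways to pick two instantiations, so two children confuse the same ones. These two children take at most three joint values.

Pigeonhole arguments of this kind show that small alphabets cannot serve all receivers of a network at full rate [Rasala Lehman and Lehman, 2004]; see also [Chekuri et al., 2006] for rates averaged over receivers. We need a much stronger effect, in which almost every receiver is left with a single symbol.

**Definition 5.** A *$(g,M)$-funnel* for domain size $d$ is a DAG with $g$ roots (its *inputs*), at most two parents per node, and a list of $M$ *ports*. Each port is a tuple of $g$ nodes, and the following hold.

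- (a) For each port, there are $g$ disjoint directed paths from the inputs to the port.
- (b) Under any mechanisms, at most $M/g^3$ ports are *wide*, meaning that they take more than $d$ values as the inputs vary.

By (a), any chosen port can be made to take all $d^g$ values. A method that does not know the mechanisms must be prepared for this at every port. By (b), this preparation is wasted at almost all of them.

**Theorem 3.** *For every $d\ge2$ there is an integer $R\ge2$ with the following property. For every $t\ge1$ and $g=2^t$, there is a $(g,M)$-funnel with $M\ge g$, $\log M=O(tR^t)$ and at most $2g^2M$ nodes. For $d=2$, one can take $R=64$.*

## 5 SEPARATING KNOWN AND UNKNOWN MECHANISMS

We now connect funnels so that every balanced cut can be made expensive, while different cuts depend on different ports. Fix $t\ge2$, take the funnel of Theorem 3 and let $D=M^2$. We identify the directions of the $D$-dimensional cube with the cells of an $M\times M$ array. A *line* is a row or a column of this array.

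**Definition 6.** The causal graph $H_t$ has a *site* for each cube vertex. A site contains:

- one funnel for each of the $2M$ lines, with ports indexed by the cells of that line;
- a common child for each pair of its $2Mg$ funnel inputs;
- for each direction $i$, a *dock* of $g$ nodes. The $j$th node of this dock has two parents: the $j$th nodes of port $i$ in the funnels for the row and column of $i$.

For each cube edge in direction $i$, the graph also has $g$ *sinks*. The parents of the $j$th sink are the $j$th nodes of the docks for $i$ at the two endpoints. The roots of $H_t$ are the funnel inputs.

Our first result on these graphs rests on an isoperimetric inequality for the cube [Talagrand, 1993, Khot et al., 2018]. That inequality credits a vertex with $\sqrt s$ when it is responsible for $s$ cut edges. The array is designed to match it, since any $s$ cells meet at least $\sqrt s$ rows or at least $\sqrt s$ columns.

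**Theorem 4.** $\mu(H_t)\ge g2^D/22$.

For $\sigma=1,\dots,D$, let $J_\sigma$ be the complete binary tree that splits the cube along directions $\sigma,\sigma+1,\dots$ in cyclic order. Its leaf for a cube vertex hosts the factors of that site. The sink factors of each cube edge are hosted together at one fixed endpoint. These are ordinary jointrees, with no replication or thinning. We run them while skipping zero entries, a technique that goes back to Jensen and Andersen [1990].

**Theorem 5.** *Each $J_\sigma$ has width $O(g2^D)$. Under any mechanisms, all but a $2/g$ fraction of these jointrees support inference in $d^{O(2^D)}$ time, and one of them can be identified within that time. Moreover, $\mathrm{kn}_d(H_t)\le2^{D+1}$.*

The two theorems differ by a factor of $g$ in the exponent, which gives our main result.

**Theorem 6.** *For every fixed $d\ge2$, there are a constant $\gamma>0$ and causal graphs with at most two parents per node, unbounded causal treewidth $w$ and $O(w\log^2w)$ nodes, such that:*

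- *(a) treewidth, $w^*$, $\mu$ and $\mathrm{unk}_d$ are all $\Theta(w)$;*
- *(b) $\mathrm{kn}_d=O(w/(\log\log w)^\gamma)$;*
- *(c) inference takes $d^{O(w/(\log\log w)^\gamma)}$ time for every parameterization and all evidence.*

*For binary variables, one can take $\gamma=1/7$.*

The gap can decide tractability. Pad $H_t$ with $d^{2^D}$ isolated roots, which cannot decrease $\mu$. Inference on the resulting class takes polynomial time for all mechanisms, yet every layout has rank $n^{\omega(1)}$ for some mechanisms.

Theorem 5 also shows that little knowledge is needed. For any fixed mechanisms, a random $J_\sigma$ succeeds with probability at least $1-2/g$. The cost comes from requiring one tree to succeed for all mechanisms.

## 6 MONOTONE MECHANISMS

A binary mechanism is *monotone* if raising a parent from 0 to 1 never lowers the child. This is a common form of background knowledge in causal inference. It does not weaken the lower bound of Theorem 1, since copying a parent is monotone. It can, however, greatly help an algorithm that sees the mechanisms.

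**Definition 7.** The *triangular grid* $P_k$ has nodes $X_{h,p}$ for $0\le h<k$ and $1\le p\le k-h$. The nodes at level $h=0$ are roots. For $h>0$, the parents of $X_{h,p}$ are $X_{h-1,p}$ and $X_{h-1,p+1}$.

**Theorem 7.** *Consider $P_k$ with $k\ge2$ and binary variables, so $n=k(k+1)/2$.*

- *(a) Its causal treewidth is $\Theta(k)$. Every layout has rank at least $2^{k/6}$ under some parameterization with monotone mechanisms.*
- *(b) Given any monotone mechanisms, root distributions and evidence, one can compute $\Pr(\mathbf e)$ in $O(n^2)$ time and all family marginals in $O(n^3)$ time.*

The algorithm follows the boundaries between runs of 0s and 1s from one level to the next. Such runs were used by Goldschlager [1980] to evaluate a monotone planar circuit on one input, whereas we must sum over all $2^k$ inputs. This is possible because the mechanisms fix the trajectory of each boundary until it meets another one. The algorithm decomposes the grid along these trajectories and does not use a single layout.

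## 7 CONCLUSION

We examined how far causal treewidth can be improved when domain sizes are fixed. For bounded in-degree, the width of the complete replication is optimal up to a constant factor among schemes that pass tables along one predetermined tree. Choosing the tree after the mechanisms can improve the worst-case exponent by an unbounded factor. For monotone binary mechanisms on triangular grids, an algorithm that sees the mechanisms replaces exponential tables by polynomial time. We did not determine the largest possible ratio between $\mathrm{unk}_2$ and $\mathrm{kn}_2$. In particular, we do not know whether it can grow polynomially in $\mathrm{unk}_2$.

## References

- Isolde Adler. Tree-width and functional dependencies in databases. In *PODS*, 2008.
- Christoph Berkholz and Harry Vinall-Smeeth. Factorised representations of join queries: Tight bounds and a new dichotomy. In *ICDT*, 2026.
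- Mark Chavira and Adnan Darwiche. Compiling Bayesian networks with local structure. In *IJCAI*, 2005.
- Chandra Chekuri, Christina Fragouli, and Emina Soljanin. On average throughput and alphabet size in network coding. *IEEE Trans. Inf. Theory*, 52(6), 2006.
- Yizuo Chen and Adnan Darwiche. On the definition and computation of causal treewidth. In *UAI*, 2022.
- Adnan Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.
- Adnan Darwiche. An advance on variable elimination with applications to tensor-based computation. In *ECAI*, 2020.
- Adnan Darwiche. Causal inference using tractable circuits. In *WHY-21 Workshop, NeurIPS*, 2021. arXiv:2202.02891.
- Austen Z. Fan, Paraschos Koutris, and Hangdong Zhao. Tight bounds of circuits for sum-product queries. In *PODS*, 2024.
- Leslie M. Goldschlager. A space efficient algorithm for the monotone planar circuit value problem. *Inf. Process. Lett.*, 10(1), 1980.
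- Paata Ivanisvili, Ramon van Handel, and Alexander Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.*, 192(2), 2020.
- Frank Jensen and Stig K. Andersen. Approximations in Bayesian belief universes for knowledge-based systems. In *UAI*, 1990.
- Subhash Khot, Dor Minzer, and Muli Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM J. Comput.*, 47(6), 2018.
- J. H. Mason. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.*, 25(1), 1972.
- Sang-il Oum and Paul Seymour. Approximating clique-width and branch-width. *J. Combin. Theory Ser. B*, 96(4), 2006.
- April Rasala Lehman and Eric Lehman. Complexity classification of network information flow problems. In *SODA*, 2004.
- Søren Riis and Maximilien Gadouleau. Max-flow min-cut theorems for multi-user communication networks. arXiv:1012.5224, 2010.
- Michel Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 3(3), 1993.
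- Maarten Van den Nest, Wolfgang Dür, Guifré Vidal, and Hans J. Briegel. Classical simulation versus universality in measurement-based quantum computation. *Phys. Rev. A*, 75, 2007.

## PROOFS

Let $r(\mathbf S)$ be the largest number of disjoint directed paths from roots to $\mathbf S$, where a single root counts as a path. By Menger's theorem, $r(\mathbf S)$ is also the size of a smallest set that determines every member of $\mathbf S$. The function $r$ is the rank function of a matroid [Mason, 1972]. In particular, it is submodular, and the operator

$$\mathrm{span}(\mathbf S)=\{Y: r(\mathbf S\cup\{Y\})=r(\mathbf S)\}$$

is monotone, idempotent and preserves $r$. We also need a standard fact about trees.

**Lemma 1.** *If there are at least two roots, every layout has a cut with at least a third of the roots on each side.*

*Proof.* Otherwise, direct each edge towards the side with more than two thirds of the roots. Some node has no outgoing edge. It is not a leaf, and each of its three branches has less than a third of the roots. This is impossible. ∎

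### PROOF OF THEOREM 1

*First inequality.* Given a layout, take a cut with $\mu=\mu(G)$ disjoint crossing paths. Let each internal node on these paths copy its predecessor, and let every other internal node copy any parent. Make the roots uniform. Consider the $d^\mu$ instantiations of positive probability in which all roots outside the paths are 0. Each path meets both sides, so the $\mathbf A$-part of one instantiation and the $\mathbf B$-part of another have joint probability zero. We obtain a diagonal submatrix of rank $d^\mu$.

*Second inequality.* Let $J$ be a causal jointree. For each variable $X$, choose a host of $f_X$ and attach $X$ to it as a new leaf. Keep the smallest subtree containing the new leaves. Replace nodes with more than three neighbors by trees of degree-three nodes, and suppress nodes with two neighbors. This gives a layout. For each of its cuts $(\mathbf A,\mathbf B)$, there is a node $z$ of $J$ such that variables whose chosen hosts lie in the same component of $J-z$ are on the same side. Let $\mathbf C$ be the cluster of $z$. We claim:

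(∗) If a directed path from a root to a member of the family of $X$ avoids $\mathbf C$, then that root is on the same side as $X$.

Let the path be $X_0\to\dots\to X_m$. The chosen host of $f_X$ mentions $X_m\notin\mathbf C$, so it lies in some component $K$ of $J-z$. Any leaf in $K$ that mentions $X_j$ is $X_j$-connected to a host of $f_{X_j}$. Since $X_j\notin\mathbf C$, this host is also in $K$, and it mentions $X_{j-1}$ if $j>0$. Hence, $K$ contains the unique host of $f_{X_0}$, which proves (∗).

By (∗), every crossing path meets $\mathbf C$, and therefore meets every set that determines $\mathbf C$. This proves the last statement of the theorem, as an ordinary jointree is a causal jointree without replicas.

Now fix instantiations $\mathbf a,\mathbf b,\mathbf c$. Define *simulated* values by setting $\mathbf C$ to $\mathbf c$, setting the other roots according to $\mathbf a\mathbf b$, and evaluating the remaining mechanisms. By (∗), the simulated family of any $X\in\mathbf A$ depends only on $\mathbf a$ and $\mathbf c$. Say that $X\in\mathbf A$ *passes* if its simulated value agrees with $\mathbf a$ and, when $X$ is internal, with its mechanism applied to its simulated parents.

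Let $\alpha_{\mathbf c}(\mathbf a)$ be the probability of the root values in $\mathbf a$ if every $X\in\mathbf A$ passes, and 0 otherwise. Define $\beta_{\mathbf c}(\mathbf b)$ likewise. All variables pass exactly when $\mathbf a\mathbf b$ satisfies all mechanisms and agrees with $\mathbf c$. Thus $\Pr(\mathbf a,\mathbf b)=\sum_{\mathbf c}\alpha_{\mathbf c}(\mathbf a)\beta_{\mathbf c}(\mathbf b)$, so the cut has rank at most $d^{|\mathbf C|}$.

*Third inequality.* Take a layout $T$ in which no cut has more than $\mu$ disjoint crossing paths. Note that $\mu\ge1$, since some root has a child. We first define a label $\mathbf S_e$ for each edge $e$ of $T$.

Let $(\mathbf A,\mathbf B)$ be the cut of $e$. A path from a root in $\mathbf B$ to $\mathbf A$ is crossing, so $r(\mathbf A)\le|\mathbf U\cap\mathbf A|+\mu$, and similarly for $\mathbf B$. Let $\mathbf N=\mathrm{span}(\mathbf A)\cap\mathrm{span}(\mathbf B)$. Submodularity gives

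$$r(\mathbf N)\le r(\mathbf A)+r(\mathbf B)-|\mathbf U|\le2\mu.$$

Choose a smallest set that determines $\mathbf N$. Adding it to $\mathbf N$ does not increase $r$, so it lies in $\mathrm{span}(\mathbf N)=\mathbf N$.

Next, take a set $\mathbf Z$ of size $r(\mathbf A)$ that determines $\mathbf A$. Everything it determines lies in $\mathrm{span}(\mathbf A)$. Hence, $\mathbf Z$ contains each node of $\mathbf A$ that has a parent outside $\mathrm{span}(\mathbf A)$. It also contains $\mathbf U\cap\mathbf A$, so there are at most $\mu$ such nodes. They have at most $\mu\Delta$ parents outside $\mathrm{span}(\mathbf A)$. Let $\mathbf S_e$ consist of these parents, the corresponding parents for $\mathbf B$, and the chosen set that determines $\mathbf N$. Then $|\mathbf S_e|\le2\mu(\Delta+1)$.

Say that $Y$ *reaches* $e$ if the side $\mathbf F$ of $e$ not containing $Y$ has $Y\in\mathrm{span}(\mathbf F)$ or contains a child of $Y$. The construction gives three properties:

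1. Every member of $\mathbf S_e$ reaches $e$.
2. If $Y$ reaches $e$, it reaches every edge between leaf $Y$ and $e$.
3. If $Y$ reaches $e$, then $\mathbf S_e$ determines $Y$.

Whenever a set $\mathbf S$ determines $Y\notin\mathbf S$, the node $Y$ is internal and $\mathbf S$ determines its parents. We can therefore define a *branch* for $(Y,\mathbf S)$ recursively. Its top node is attached from outside by an edge labeled $\mathbf S\cup\{Y\}$. The top node is joined to a leaf hosting a replica of $f_Y$, by an edge labeled with the family of $Y$. A branch for $(P,\mathbf S)$ is attached to the top node for each parent $P\notin\mathbf S$. The point of attachment is then $Y$-connected to a host of $f_Y$. A leaf of the branch that mentions $X$ is $X$-connected to the point of attachment if $X\in\mathbf S$, and to a host of $f_X$ otherwise.

Label each edge $e$ of $T$ by $\mathbf S_e$. To each leaf $X$ of $T$, attach a new leaf hosting $f_X$, by an edge labeled with the family of $X$. Now consider a node $z$ of $T$ and a variable $Y\ne z$ that labels an edge at $z$. Let $e$ be the edge at $z$ leading towards $Y$. Then $Y$ reaches $e$, by properties 1 and 2 or because $z$ is a child of $Y$ in $G$. If $Y\notin\mathbf S_e$, attach a branch for $(Y,\mathbf S_e)$ to $z$, as property 3 allows. This adds no variable to the cluster of $z$. Do this for all such $z$ and $Y$.

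By induction on the distance from $z$ to $Y$, each such $z$ is $Y$-connected to a host of $f_Y$. Hence, every leaf that mentions a variable $X$ is $X$-connected to a host of $f_X$. Every cluster lies in the union of three sets $\mathbf S_e$, or of one such set and one family. Its size is therefore at most $6\mu(\Delta+1)$.

Finally, delete variables from labels as long as this connectivity property is preserved. Conditions (a) and (c) of Definition 1 then hold by minimality. So does (b), since we could otherwise delete $X$ from an edge between two $X$-connected hosts of $f_X$. ∎

### PROOF OF THEOREM 2

Use uniform roots and linear mechanisms over $\mathbb F_d$, with one coefficient per edge. For each set $\mathbf S$, the matrix expressing $\mathbf S$ in terms of the roots has a minor of order $r(\mathbf S)$ that is a nonzero polynomial in the coefficients. To see this, set the coefficients to 1 along disjoint paths and to 0 elsewhere. The product of these minors has degree at most $n^22^n<d$, so some coefficients make all of them nonzero.

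The distribution is then uniform on a space of dimension $|\mathbf U|$, whose projection on each $\mathbf S$ has dimension $r(\mathbf S)$. After removing zero rows and columns, the matrix of a cut is block diagonal with $d^{\,r(\mathbf A)+r(\mathbf B)-|\mathbf U|}$ constant blocks.

Suppose a family of disjoint crossing paths has $a$ members starting in $\mathbf A$ and $b$ starting in $\mathbf B$. Then $r(\mathbf A)\ge|\mathbf U\cap\mathbf A|+b$ and $r(\mathbf B)\ge|\mathbf U\cap\mathbf B|+a$. The rank is therefore at least $d^{a+b}$. ∎

### PROOF OF THEOREM 3

Let $c=\binom{d+1}2+1$, $q=\binom c2$ and $\delta=1/(2c)\le1/8$. Choose $R\ge2$ so that $R$ independent trials, each with success probability $1/(2q)$, have at most $d^2-d$ successes with probability at most $\delta$. For $d=2$ we have $c=4$ and $q=6$, and $R=64$ works because

$$(11/12)^{64}\,(1+64/11+2016/121)<0.1.$$

We build DAGs $K_s$ with $2^s$ inputs and $m_s$ ports of size $2^s$. Each port will be reached by $2^s$ disjoint paths. Under any mechanisms, at most a $\delta$ fraction of the ports will be wide. The DAG $K_0$ is a single node, which is also its only port.

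*Construction.* Let $h=2^s$. To *expand* a tuple $F=(F_1,\dots,F_{2h})$, add $c$ fresh copies of $K_s$ and give the $j$th input of each copy the parents $F_j$ and $F_{h+j}$. A *successor* of $F$ is obtained by choosing a port index and two of the copies, and concatenating that port in the two copies. There are $qm_s$ successors. To obtain $K_{s+1}$, start from a tuple of $2h$ inputs, expand it, expand its successors, and continue for $R$ generations. The ports are the tuples of the last generation, so $m_{s+1}=(qm_s)^R$.

Each successor is reached from $F$ by $2h$ disjoint paths, which send the two halves of $F$ through the two chosen copies. Concatenating these paths gives the required paths to every port.

*Wide ports.* Fix the mechanisms and choose a uniformly random port by taking $R$ random successors. Let $N(F)$ be the number of values that tuple $F$ takes. A successor $F'$ is a function of $F$, so $N(F')\le N(F)$. Call the step *successful* if

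$$N(F')\le d\qquad\text{or}\qquad N(F')\le\min\{d^2,\,N(F)-1\}.$$

We claim that each step succeeds with probability at least $1/(2q)$, whatever happened before. This is clear if $N(F)\le d$. Otherwise, fix $d+1$ values of $F$. With probability at least $1-c\delta=1/2$, the chosen port index is wide in none of the $c$ copies, each viewed as a DAG on its own. In that case, each copy maps two of the fixed values to the same port value. Since $c>\binom{d+1}2$, two copies do this for the same pair. They are chosen with probability $1/q$, and then $N(F')\le d^2$ and $N(F')<N(F)$. This proves the claim.

After $d^2-d+1$ successful steps, the tuple takes at most $d$ values. By the choice of $R$, the random port is wide with probability at most $\delta$.

*Amplification.* Start from $K_t$, attach a fresh copy of $K_t$ to every port by identifying its inputs with that port, and continue until there are $t$ generations. Keep the $M=m_t^t$ ports of the last generation. Disjoint paths again concatenate. A final port can be wide only if the port chosen in each of its $t$ copies is wide in that copy. The fraction of wide ports is thus at most $\delta^t\le8^{-t}=g^{-3}$.

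*Size.* We have $\log m_t=(R+\dots+R^t)\log q$, so $\log M=O(tR^t)$ and $M\ge6^t\ge g$. If $K_s$ has $n_s$ nodes, then, using $c\le q$,

$$n_{s+1}\le2^{s+1}+2(qm_s)^{R-1}c\,n_s\le2^{s+1}+2m_{s+1}\,n_s/m_s.$$

Induction gives $n_s\le4^sm_s$. The funnel uses at most $2m_t^{t-1}$ copies of $K_t$, so it has at most $2g^2M$ nodes. ∎

### PROOF OF THEOREM 4

The next lemma is the robust form of Talagrand's inequality due to Khot et al. [2018]. We include a proof to fix the constant, using the interpolation idea of Ivanisvili et al. [2020].

**Lemma 2.** *Let $f:\{-1,1\}^D\to\{0,1\}$ have mean $p$. Assign each cube edge on which $f$ changes to one of its endpoints, and let $s(x)$ count the edges assigned to $x$. Then $\sum_x\sqrt{s(x)}\ge p(1-p)2^D$.*

*Proof.* Let $F$ be the multilinear extension of $f$, and define

$$\varphi(x,i)=\int_0^1x_i\,\partial_iF(\rho x)\,d\rho.$$

Flipping $x_i$ negates $\varphi(x,i)$. Also, $\sum_i\varphi(x,i)=F(x)-F(0)=f(x)-p$. Sum this identity over the vertices with $f(x)=1$. Edges inside this set cancel, so $p(1-p)2^D$ is at most the sum of $|\varphi|$ over the edges on which $f$ changes.

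For $\rho<1$, let $y$ have independent $\pm1$ coordinates with means $\rho x_i$. The functions $(y_i-\rho x_i)/\sqrt{1-\rho^2}$ are orthonormal and have mean zero. Their inner products with $f(y)$ are $\sqrt{1-\rho^2}\,\partial_iF(\rho x)$. Bessel's inequality gives

$$(1-\rho^2)\sum_i\partial_iF(\rho x)^2\le\mathrm{Var}\,f(y)\le1/4.$$

The vector $\varphi(x,\cdot)$ therefore has Euclidean norm at most $\int_0^1\frac{d\rho}{2\sqrt{1-\rho^2}}=\pi/4<1$. By Cauchy–Schwarz, the edges assigned to $x$ contribute at most $\sqrt{s(x)}$. ∎

*Proof of Theorem 4.* Given a layout, take the cut $(\mathbf A,\mathbf B)$ of Lemma 1. Let $\nu$ be its largest number of disjoint crossing paths. The *side* of a site is the side containing most of its roots, with ties broken arbitrarily. Call a root *stray* if it is not on the side of its site, and let $m$ be the number of stray roots.

Match each stray root with a distinct non-stray root at the same site. Their common child is separated from one of them by the cut. This gives $m$ disjoint crossing paths, so

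$$\nu\ge m.\tag{1}$$

There are $2Mg2^D$ roots. If more than a twelfth of them are stray, then (1) finishes the proof. Otherwise, the fraction of sites on side $\mathbf A$ lies in $[1/4,3/4]$.

Consider a cube edge whose sites are on different sides. At least $g/2$ of its sinks lie opposite to one of these sites. Assign the edge to such a site. Lemma 2 gives $\sum_x\sqrt{s(x)}\ge\frac3{16}2^D$.

The directions assigned to site $x$ meet at least $\sqrt{s(x)}$ rows or at least $\sqrt{s(x)}$ columns. Suppose it is rows, and select one assigned direction $i$ in each of them. Take $g$ disjoint paths through the funnel of that row to port $i$, and extend them through the dock to the sinks. At least $g/2$ of these paths end opposite to the side of $x$.

All paths obtained in this way, over all sites, are disjoint, since different selections use different funnels, docks and cube edges. A path that ends opposite to its site is crossing unless it starts at a stray root. Hence,

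$$\nu\ge\tfrac g2\cdot\tfrac3{16}2^D-m.\tag{2}$$

Adding (1) and (2) gives $\nu\ge\frac3{64}g2^D\ge g2^D/22$. ∎

### PROOF OF THEOREM 5

*Separators.* The only variables mentioned by two leaves of $J_\sigma$ are dock nodes. Each cube edge contributes one such dock, at the endpoint that does not host its sinks. A node at depth $j\ge1$ represents a subcube with $j2^{D-j}\le2^{D-1}$ outgoing edges. The separator above this node consists of one dock for each of these edges, all in the first $j$ directions of $J_\sigma$. A leaf mentions $O(g^2D)$ variables. The width is therefore $O(g2^D)$.

*Choosing a jointree.* Fix the mechanisms. List the values that each dock takes, by enumerating the $d^{2g}$ instantiations of the inputs to its two funnels. Every list has at most $d^g$ entries. Call a dock *wide* if its list has more than $d^2$ entries. A wide dock is fed by a wide port, and each port feeds one dock. So there are at most $2D2^D/g^3$ wide docks.

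Each direction is among the first $2t$ directions of exactly $2t$ jointrees, where $2t\le g\le D$. Averaged over $\sigma$, the number of wide docks in the first $2t$ directions is thus at most

$$2t\cdot2\cdot2^D/g^3\le2\cdot2^D/g^2.$$

By Markov's inequality, this number is at most $2^D/g$ for all but a $2/g$ fraction of the jointrees. Since $g\ge4$, such a jointree exists, and counting wide docks identifies one. Fix any such $J_\sigma$.

*Table sizes.* Call a separator instantiation *listed* if each of its docks takes a value from its list. Consider a separator at depth $j$.

- Its non-wide docks contribute a factor of at most $d^{2j2^{D-j}}\le d^{2^D}$.
- If $j\le2t$, it has at most $2^D/g$ wide docks by the choice of $\sigma$.
- If $j>2t$, it has at most $j2^{D-j}\le2t\,2^D/g^2\le2^D/g$ docks altogether.

In either case, the wide docks contribute a factor of at most $d^{2^D}$. Each separator therefore has at most $d^{2^{D+1}}$ listed instantiations. A non-leaf cluster is the union of at most three separators, so it has $d^{O(2^D)}$ of them.

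At a leaf, the hosted mechanisms fix all mentioned variables from the $2Mg$ roots of the site and at most $D$ neighboring docks. We can thus enumerate the nonzero entries of the leaf among

$$d^{(2M+D)g}\le d^{3M^3}\le d^{2^D}$$

candidates, using $M\ge g\ge4$.

Restricting docks to their lists removes only instantiations of probability zero. The standard jointree algorithm, run on the remaining entries, therefore computes $\Pr(\mathbf e)$ and all family marginals. Since $H_t$ has $O(g^2D2^D)$ nodes, the total time is $d^{O(2^D)}$.

*Rank.* Convert $J_\sigma$ into a layout as in the proof of Theorem 1. For a cut that comes from an edge of $J_\sigma$, conditioning on the separator writes $\Pr(\mathbf a,\mathbf b)$ as a sum of one product per listed instantiation. For any other cut, one side consists of variables mentioned by a single leaf, so that side has at most $d^{2^D}$ instantiations of positive probability. All ranks are at most $d^{2^{D+1}}$. ∎

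### PROOF OF THEOREM 6

Take the graphs $H_t$ for $t\ge2$. Theorems 1, 4 and 5 give

$$g2^D/22\le\mu\le\mathrm{unk}_d\le w^*+1\le w+1\le\text{treewidth}+1=O(g2^D),$$

which proves (a). Since $g\le D$, we have $D=\Theta(\log w)$, and the number of nodes is $O(g^2D2^D)=O(w\log^2w)$.

Let $\gamma=1/\log(2R)$, which is $1/7$ when $R=64$. By Theorem 3,

$$\log\log w=O(\log M)=O((2R)^t)=O(g^{1/\gamma}).$$

Hence, $2^D=O(w/g)=O(w/(\log\log w)^\gamma)$. Parts (b) and (c) now follow from Theorem 5. ∎

### PROOF OF THEOREM 7

*Part (a).* Given a layout, take the cut of Lemma 1. Consider the shortest prefix of the roots that contains at least half the roots of one side, say $\mathbf A$. The remaining roots include at least half of those in $\mathbf B$. We obtain index sets $I$ and $I'$, each of size at least $k/6$, for roots in $\mathbf A$ and $\mathbf B$ respectively. Every member of $I$ precedes every member of $I'$.

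The paths $(X_{h,i})_h$ for $i\in I$ are disjoint, and so are the paths $(X_{h,j-h})_h$ for $j\in I'$. Each path of the first family meets each path of the second, at $X_{j-i,i}$. If some path of the first family is not crossing, it lies in $\mathbf A$, and all paths of the second family are crossing. Hence, $\mu(P_k)\ge k/6$. Using pairs of consecutive levels as clusters shows that the treewidth is less than $2k$. Part (a) follows from Theorem 1.

*Part (b).* Multiply the root distributions into the evidence weights. We must then sum $\prod_X\lambda_X(x)$ over all root instantiations.

*Removing constants.* By monotonicity, a node is a constant function of the roots exactly when it has the same value on the all-0 and all-1 instantiations. For each constant node, move its weight into a global multiplier, reset its weights to 1, and let it copy its first parent. A non-constant node with a constant parent equals its other parent, so let it copy that parent. These changes preserve the values of the originally non-constant nodes, and hence the sum. Every mechanism now satisfies $f(0,0)=0$ and $f(1,1)=1$.

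Extend each level to all integer positions. The new roots are fixed to 0, the new internal nodes copy their first parents, and all new weights are 1. This does not affect the sum either. Write $f_{h,p}$ for the mechanism of $X_{h,p}$.

*Boundaries.* Level $h$ has a *boundary* at position $p$ if $X_{h,p}\ne X_{h,p+1}$. Its *type* is the value $v$ of $X_{h,p+1}$. We say that this boundary *moves* to $p-1$ if $f_{h+1,p}(1-v,v)=v$, and to $p$ otherwise.

The nodes $X_{h+1,p}$ and $X_{h+1,p+1}$ share the parent $Y=X_{h,p+1}$. The first differs from $Y$ exactly when a boundary at $p$ moves to $p$. The second differs from $Y$ exactly when a boundary at $p+1$ moves to $p$. Hence, level $h+1$ has a boundary at $p$ exactly when one boundary moves there, and its type is preserved. If two boundaries move there, both disappear. At most two boundaries can move to the same position, and boundaries never overtake one another.

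A *particle* $\alpha$ is a pair consisting of a starting position in $\{0,\dots,k\}$ and a type. The rule above gives it a position $\tau_h(\alpha)$ at every level, which depends only on the mechanisms. Add a particle $\vdash$ of type 0 fixed at $-\infty$ and a particle $\dashv$ of type 1 fixed at $+\infty$. There are $2k+4$ particles.

Write $\alpha\prec_h\beta$ if the two types differ and $\tau_h(\alpha)<\tau_h(\beta)$. An *$h$-chain* is a sequence from $\vdash$ to $\dashv$ whose consecutive members are related by $\prec_h$. Root instantiations correspond one-to-one to 0-chains. The chain of an instantiation at level $h+1$ is obtained from its chain at level $h$ by deleting the *colliding* pairs, those with equal $\tau_{h+1}$. By the above, it lists exactly the boundaries at that level.

*The recurrence.* We use matrices indexed by particles. If $\alpha\prec_h\beta$ and $\alpha$ has type $v$, let

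$$L_h(\alpha,\beta)=\prod_{\tau_h(\alpha)<p\le\tau_h(\beta)}\lambda_{X_{h,p}}(v),$$

and let $L_h(\alpha,\beta)=0$ otherwise. The weight of level $h$ is the product of $L_h$ along its chain. Set $W_0=L_0$. Let $C_h$ agree with $W_h$ on pairs with equal $\tau_{h+1}$ and be 0 elsewhere. Define

$$W_{h+1}(\alpha,\beta)=L_{h+1}(\alpha,\beta)\sum_{j\ge0}\big(W_h(C_hW_h)^j\big)(\alpha,\beta).\tag{3}$$

The sum is finite, since $W_h(\alpha,\beta)\ne0$ implies $\alpha\prec_h\beta$.

We claim that the product of $W_h$ along any $h$-chain equals the total weight, over levels $0,\dots,h$, of the root instantiations that have this chain at level $h$. This holds for $h=0$.

For the inductive step, fix an $(h+1)$-chain $\pi$. An $h$-chain reduces to $\pi$ exactly when it arises by inserting zero or more consecutive colliding pairs into each gap of $\pi$. Indeed, members of $\pi$ do not collide with each other. They cannot collide with an inserted pair either, as three boundaries never move to one position. Expanding the product of the sums in (3) along $\pi$ gives one term for each insertion pattern. The term is the product of $W_h$ along the resulting sequence, which is zero unless that sequence is an $h$-chain. The factors $L_{h+1}$ supply the weight of the new level. This proves the claim.

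The required sum is therefore $\sum_{j\ge1}W_{k-1}^j(\vdash,\dashv)$, times the global multiplier. Each geometric series above is the inverse of a matrix that is unit triangular once particles are sorted by position. Each level thus costs $O(k^3)$, for a total of $O(k^4)=O(n^2)$.

Finally, each entry of a family marginal is the probability of the evidence together with indicators on that family. There are at most $8n$ entries, so all of them can be computed in $O(n^3)$ time. ∎
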